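# Identifying Users from the dK-2 Series of a Random Graph: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dK-2 series of a graph counts the edges between each pair of degrees. It contains no identifiers, and it is a standard input for generating synthetic graphs. We ask how much of a graph an adversary must be missing before this series stops identifying users. We study Erdős–Rényi graphs with $n$ nodes and average degree $\lambda=n^\alpha$, for fixed $0<\alpha<1/2$, and an adversary who knows everything except $k=O(\lambda\sqrt{\ln n})$ random links.

For the exact series, the endpoints of these links begin to be hidden at
$$k^*=\frac{2\sqrt\pi}{3}\cdot\frac{\lambda(\ln\lambda)^{3/2}}{\ln(n/\lambda)}.$$
Below $k^*$, a computationally unbounded adversary identifies almost all endpoints. At $k=ck^*$ with $c>1$, the best achievable fraction tends to $\operatorname{erfc}(\sqrt{\ln c})$, and the users who are identified are those with unusual degrees. Laplace noise of scale at most $\lambda^\nu$, for fixed $\nu<1/2$, changes only the constant in $k^*$, and we determine that constant. A polynomial-time attack finds every endpoint when $k\le\lambda/\ln^3 n$. The pairing of endpoints into links becomes unrecoverable much earlier, at $k$ of order $\sqrt\lambda$.

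**Keywords:** Graph Privacy, dK-Series, Random Graphs, Phase Transitions

## 1. INTRODUCTION

A data owner who cannot share a social graph may share a statistical summary instead, or a synthetic graph generated from that summary. The dK-2 series [13] is a common choice. Sala, Zhao, Wilson, Zheng and Zhao [19] studied its release under edge differential privacy. They showed that one edge changes the series by at most $4d_{\max}+1$, and this high sensitivity is the main obstacle in their work.

They also suggested that a synthetic graph built from the exact series has some privacy of its own. They gauged it indirectly, by observing that such graphs resemble their private graphs at $\epsilon=100$. One of the reviews published with their paper asks how much the unperturbed series hides.

The exact series is not differentially private, since an adversary who knows all edges but one can test for the last. Real adversaries are more likely to hold an old snapshot. This leads to our question: *how many links must an adversary be missing before the dK-2 series stops revealing who made them?*

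**Our approach.** High sensitivity also makes a change recognizable. When a user gains a link, each of her old edges moves to a neighboring entry of the series. The change records the degrees of all her neighbors, and so acts as a fingerprint. Fingerprints of users with the same degree are added together. We calculate how many can be superimposed before they become unreadable.

We work with Erdős–Rényi graphs of average degree $\lambda=n^\alpha$, where $0<\alpha<1/2$, and $k=O(\lambda\sqrt{\ln n})$ random missing links. Each entry of the series receives Laplace noise of scale $b$, and $b=0$ is allowed.

We first give a polynomial-time attack that finds every endpoint when $k\le\lambda/\ln^3n$ and $b\le\sqrt\lambda/\ln^2n$ (Theorem 1).

Our main result is the exact limit for unbounded adversaries when $b\le\lambda^\nu$, with $\nu<1/2$ fixed (Theorem 2). At $k=ck^*$ with $c>1$, a cutoff appears at $\sqrt{2\ln c}$ standard deviations from the mean degree. Almost all endpoints beyond the cutoff can be identified. Almost none inside it can be placed even on a list of $n^{0.99}$ suspects.

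Finally, we find the threshold for recovering the links themselves (Theorem 3), and show that noise of scale $\sqrt\lambda$ hides almost all endpoints even when $k=1$ (Theorem 4).

## 2. GRAPHS AND PARTIAL KNOWLEDGE

In this section we review earlier work, define the model, and collect the properties of a typical instance.

### 2.1 Background and Goals

**Releasing dK-2.** The mechanism dK-PA of [19] adds Laplace noise of scale $(4d_{\max}+1)/\epsilon$. Proserpio et al. [17] pointed out that empty entries must be perturbed too, and Wang and Wu [21] calibrated the noise to smooth sensitivity. Horawalavithana and Iamnitchi [11] studied re-identification in dK-random graphs experimentally. We know of no earlier recovery threshold for an adversary who is missing some of the edges.

**Attacks and Partial Knowledge.** The de-anonymization attacks of [1, 16] work on a released copy of the graph. Reconstruction attacks [6] and tracing attacks [7, 10] work on aggregate statistics, and our polynomial-time attack adapts the inner-product test used in tracing. The idea that an adversary's uncertainty can replace added noise is developed in [2, 3].

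**Recovery Thresholds.** The degrees of a node's neighbors are a known signature in canonical labeling, graph matching and shotgun assembly [4, 5, 12, 15]. In those problems each signature is seen separately. Here only sums are seen, as in quantitative group testing and the pooled data problem [8, 20]. Our "tests" differ in that they are generated by the graph, their sizes vary polynomially, and they are mixed with one another in the released matrix.

Within a degree class we obtain an all-or-nothing transition like the one Reeves, Xu and Zadik [18] proved for sparse regression. Our hiding proof uses an information-budget argument familiar from that literature. We handle the dependence between degrees and edges with McKay's switching method [14].

### 2.2 The Model

Fix $0<\alpha<1/2$, and put $\lambda=n^\alpha$, $\sigma=\sqrt\lambda$ and $p=\lambda/(n-1)$. The adversary knows $G_0\sim G(n,p)$. An independent, uniformly random set $F$ of $k$ pairs is added to form $G$. Throughout,
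$$1\le k=O(\lambda\sqrt{\ln n}).$$
Since $k^2/n\to0$, the set $F$ is a matching with probability $1-o(1)$, or *with high probability* (w.h.p.). We may therefore take $F$ to be a uniformly random $k$-matching. Its set of $2k$ *endpoints* is $S$.

DEFINITION 1. *The matrix $M(G)$ has as its $(i,j)$ entry the number of ordered adjacent pairs with degrees $(i,j)$ in $G$. The adversary sees $G_0$, $k$ and $\widetilde M=M(G)+Z$. The noise $Z$ is symmetric, with independent Laplace entries of scale $b$ above the diagonal and $2b$ on it.*

Thus $M(G)$ is the dK-2 series with its diagonal doubled, and $\widetilde M$ is the result of adding noise of scale $b$ to every entry of the series. When $b=0$, our attacks also apply to any synthetic graph with the same series. Our hiding results apply to any post-processing of $\widetilde M$.

**Notation.** Let $d_u$ be the degree of $u$ in $G_0$. Let $V_i$ be the class of nodes with $d_u=i$, and let $n_i=|V_i|$. For a node set $U$, write $U_i=U\cap V_i$. Put
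$$m_i=|S_i|,\qquad z_i=\frac{i-\lambda}{\sigma},\qquad q_j=\frac{jn_j}{\sum_i in_i}.$$
A degree $i$ is *central* if $|z_i|\le\ln\ln n$. The standard normal density is $\varphi$.

Let $e(U,U')$ count ordered adjacent pairs in $G_0$ from $U$ to $U'$. Define
$$Y(U)_{ij}=e(U_i,V_j),\qquad Q_{ij}=e(S_i,S_j).$$
Let $B_{ij}$ count ordered pairs $(u,v)$ with $uv\in F$, $d_u+1=i$ and $d_v+1=j$.

Matrix norms are entrywise. Matrices are restricted to the window $W=\{i:|z_i|\le4\sqrt{\ln n}\}$, since w.h.p. everything outside it is pure noise.

### 2.3 Typical Instances

LEMMA 1. *With high probability, the degree sequence $d$ and the matching $F$ satisfy the following.*

- (T1) *Every degree is within $3\sqrt{\lambda\ln n}$ of $\lambda$.*
- (T2) *If $|z_j|\le\sqrt{2\ln\lambda}$, then $n_j=(1+o(1))\,n\varphi(z_j)/\sigma$. Otherwise $n_j=O(n\lambda^{-3/2})$.*
- (T3) *Every $m_i$ is $O(k/\sigma+\ln^2n)$, and all but $o(k)$ endpoints have central degree. If $k\ge\lambda/\ln^3n$, then $m_i=(1+o(1))\,2k\varphi(z_i)/\sigma$ for all central $i$.*
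- (T4) *$\|B\|_\infty\le\ln^2n$.*

PROOF. Chernoff's bound gives (T1).

The local limit theorem and unimodality of the binomial law give the estimates of (T2) for $\mathbb E n_j$. Let $\beta$ be the mass function of $\mathrm{Bin}(n-2,p)$. The events $d_u=j$ and $d_v=j$ have covariance $p(1-p)(\beta_{j-1}-\beta_j)^2$. Hence, for $j\in W$,
$$\operatorname{Var}n_j\le\mathbb En_j+O(p)(\mathbb En_j)^2.$$
By Chebyshev's inequality, a deviation of $\max(\mathbb En_j,n\lambda^{-3/2})/\ln n$ has probability $O(\lambda^{3/2}\ln^2n/n)$. A union bound over $W$ proves (T2), because $\alpha<1/2$.

Given $G_0$, the set $S$ is uniform, so $m_i$ is hypergeometric with mean $2kn_i/n$. Chernoff's and Markov's inequalities give (T3).

Each link, given the earlier ones, joins a specified pair of classes with probability $O(1/\lambda)$. So at least $t=\lceil\tfrac12\ln^2n\rceil$ links do so with probability $(O(k/\lambda t))^t=n^{-\omega(1)}$. This gives (T4). □

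We call such a pair $(d,F)$ *typical*. This property depends on $F$ only through $(m_i)$ and $B$. It implies $q_j=(1+o(1))n_j/n$.

Given $(d,F)$, the graph $G_0$ is uniform among graphs with degree sequence $d$. Unless stated otherwise, we condition on a typical pair. All estimates are uniform over typical pairs.

## 3. FIRST STEPS

We first describe how the new links change the series. We then show that neighbor degrees behave almost like independent samples from $q$, and use this to analyze a simple attack.

### 3.1 The Change in dK-2

Define two linear operators on matrices:
$$\mathcal A(Y)_{ij}=Y_{i-1,j}-Y_{ij}+Y_{j-1,i}-Y_{ji},$$
$$\mathcal D(Q)_{ij}=Q_{ij}-Q_{i-1,j}-Q_{i,j-1}+Q_{i-1,j-1}.$$

LEMMA 2. *If $F$ shares no edge with $G_0$, then*
$$\widetilde M=M(G_0)+\mathcal A(Y(S))+\mathcal D(Q)+B+Z.\tag{1}$$

PROOF. Let $\mathbf e_i$ be the standard basis vectors, and put $\mathbf f_i=\mathbf e_{i+1}-\mathbf e_i$. An ordered adjacent pair $(u,w)$ of $G_0$ contributes
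$$(\mathbf e_{d_u}+1_S(u)\mathbf f_{d_u})(\mathbf e_{d_w}+1_S(w)\mathbf f_{d_w})^{\mathsf T}$$
to $M(G)$. Expanding and summing gives the first three terms of (1). The new links contribute $B$. □

Lemma 4 below shows that the hypothesis holds w.h.p. We therefore take (1) as the definition of $\widetilde M$, which changes the probability of any event by $o(1)$.

### 3.2 Exposing Neighborhoods

LEMMA 3. *There is $\theta=O(\lambda\ln n/n)$ with the following property. Condition on $H\subseteq G_0$, where $H$ has at most $2\lambda^2\ln n$ edges. Choose uniformly an edge at $u$ that is not in $H$. Its other end has degree $j$ with probability at most $(1+\theta)q_j$. Also, any $t\le2\lambda^2\ln n$ specified pairs are all edges of $G_0$ with probability at most $(2\lambda/n)^t$.*

PROOF. Let $\Delta$ be the maximum degree, let $h_u$ be the degree of $u$ in $H$, and fix $uw\notin H$. Take a realization of $d$ that contains $H$ and $uw$.

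Choose an ordered edge $(x,y)$ outside $H$, with $x$ outside the closed neighborhood of $u$ and $y$ outside that of $w$. Replace $uw,xy$ by $ux,wy$. The result is a realization that contains $H$ but not $uw$. The number of choices is at least
$$\sum_vd_v-2|H|-2\Delta(\Delta+1)\ge\frac{\sum_vd_v}{1+\theta}.$$
Each resulting graph arises in at most $(d_u-h_u)d_w$ ways. Therefore
$$\Pr[uw\in G_0\mid H\subseteq G_0]\le(1+\theta)\frac{(d_u-h_u)d_w}{\sum_vd_v}.$$
Dividing by $d_u-h_u$ and summing over $w\in V_j$ gives the first claim. The displayed probability is at most $2\lambda/n$, and iterating gives the second. □

Note that $\lambda\theta=n^{-\Omega(1)}$.

To *expose* a node is to reveal its remaining edges one at a time, in uniformly random order. Each step is a *draw*, whose value is the degree of the new neighbor. Conditioning on a history of draws is the same as conditioning on the presence of the revealed edges. So Lemma 3 applies as long as at most $\lambda\ln n$ nodes are exposed. It has two consequences.

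**Domination.** Consider $h$ consecutive draws, completed by independent samples from $q$ if the draws run out. Given the past, any event about the counts of their values has probability at most
$$(1+\theta)^h\,e\sqrt h\tag{2}$$
times its probability for independent Poisson counts with means $hq_j$. The first factor compares the draws with independent samples. The second bounds $1/\Pr[\mathrm{Poi}(h)=h]$.

**Coupling.** The draws can be coupled with independent samples from $q$ so that each disagrees with conditional probability at most $\theta$.

Apply this while exposing a fixed set $U$ of at most $2k$ nodes. An edge inside $U$ is drawn from only one of its ends, so assign a fresh sample to the other end. We obtain a matrix $Y^\circ$ with independent rows, where row $i$ is multinomial with $i|U_i|$ trials and probabilities $q$. It satisfies
$$\|Y(U)-Y^\circ\|_1\le2K+e(U,U).\tag{3}$$
Here the number $K$ of disagreements is dominated by a binomial variable with at most $2\lambda|U|$ trials and success probability $\theta$.

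LEMMA 4. *With high probability:*

1. *$F$ shares no edge with $G_0$.*
2. *$\|Q\|_\infty\le\ln^2n$, and each node has at most $\ln n$ neighbors in $S$.*
3. *Every set of at most $\lambda\ln n$ nodes spans at most $\lambda\ln^2n$ edges.*
4. *$\|Z\|_\infty\le4b\ln n$.*

*On this event, if $b\le\sigma/\ln^2n$, the adversary can compute every $m_i$ in polynomial time.*

PROOF. The first three claims are union bounds using Lemma 3.

For the first, $2k\lambda/n\to0$.

For the second, each entry of $Q$ concerns $O(\lambda\ln n)$ pairs, and each node forms at most $2k$ pairs with $S$. In either case, $t$ of these pairs are edges with probability $n^{-\Omega(t)}$.

For the third, the failure probability is at most $n^{\lambda\ln n}(e\lambda^2/n)^{\lambda\ln^2n}\to0$.

The fourth follows from the Laplace tail.

Row $i$ of $M(G)$ sums to $i$ times the number of nodes of degree $i$ in $G$. The noise in this sum is at most $4b|W|\ln n=o(\lambda)$, so rounding recovers the degree histogram of $G$. Finally, $m_i$ is the number of nodes of degree at most $i$ in $G_0$, minus the corresponding number in $G$. □

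### 3.3 The Correlation Attack

Define the *fingerprint* of a node $u$ by
$$x_u(j)=e(\{u\},V_j)-d_uq_j.$$
The attack has three steps:

1. Compute all $m_i$, and set $\overline Y_{ij}=im_iq_j$.
2. Form the residual $R=\widetilde M-M(G_0)-\mathcal A(\overline Y)$.
3. Give node $u$ the score $\sum_jx_u(j)R_{d_u+1,j}$, and output the $m_i$ highest-scoring nodes of each class $V_i$.

THEOREM 1. *If $k\le\lambda/\ln^3n$ and $b\le\sqrt\lambda/\ln^2n$, this polynomial-time attack outputs exactly $S$ w.h.p.*

PROOF. Put $X=Y(S)-\overline Y$, so that $X_{ij}=\sum_{u\in S_i}x_u(j)$. By (1),
$$R=\mathcal A(X)+\mathcal D(Q)+B+Z.$$

*Size of the residual.* Apply (3) with $U=S_i$. Each entry of $Y^\circ$ has variance $O(\sigma m_i)=O(\lambda/\ln^3n)$. Also, $K\le\sigma n^{-\Omega(1)}$ except with probability $n^{-\omega(1)}$, and $e(S_i,S_i)=Q_{ii}\le\ln^2n$. Bernstein's inequality now gives $\|X\|_\infty=O(\sigma/\ln n)$ w.h.p.

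The same argument with $U=\{u\}$ gives $\|x_u\|_\infty=O(\sqrt{\sigma\ln n})$ for all $u$. By Lemma 4 and (T4), $\|R\|_\infty=O(\sigma/\ln n)$.

*Size of a fingerprint.* There are about $2\sigma$ degrees $j$ with $|z_j|\le1$. For each, $\mu_j=d_uq_j=\Theta(\sigma)$. A Poisson variable with mean $\mu$ has all point masses at most $\mu^{-1/2}$, so for large $\mu$ it lies within $\sqrt\mu/8$ of its mean with probability at most $1/2$.

For independent Poisson counts, at least $\sigma/2$ of these coordinates therefore deviate by more than $\sqrt{\mu_j}/8$, except with probability $e^{-\Omega(\sigma)}$. By (2), w.h.p. $\|x_u\|_2^2=\Omega(\lambda)$ for every $u$.

*Interference.* Fix $u$, and write $i=d_u$. If $u\in S$, let $X^u$ have $x_u$ in row $i$ and zeros elsewhere. Otherwise let $X^u=0$. Put $R^u=R-\mathcal A(X^u)$.

The matrix $R^u$ is determined by $Z$ and the edges meeting $S\setminus\{u\}$. Reveal these first. The bounds above allow us to restrict to histories in which $\|R^u\|_\infty\le\rho=O(\sigma/\ln n)$ and at most $\ln n$ edges of $u$ have been revealed. We have
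$$\sum_jx_u(j)R^u_{i+1,j}=\sum_{w\sim u}f(d_w),\qquad f(j)=R^u_{i+1,j}-\sum_lq_lR^u_{i+1,l}.$$
The function $f$ has mean zero under $q$, and $|f|\le2\rho$.

Now expose $u$. At most $\ln^2n$ draws disagree with their coupled samples, except with probability $n^{-\omega(1)}$. By Hoeffding's inequality, the sum is $O(\rho\sqrt{\lambda\ln n})=o(\lambda)$ except with probability $O(n^{-2})$. So this bound holds for all $u$ w.h.p.

*Conclusion.* A node outside $S$ has score $o(\lambda)$. A node in $S$ receives the additional term
$$\sum_jx_u(j)\mathcal A(X^u)_{i+1,j}=\|x_u\|_2^2+x_u(i+1)\bigl(x_u(i+1)-x_u(i)\bigr)=\Omega(\lambda).$$
Thus every endpoint outranks every other node. □

## 4. PRIVACY VIA CROWDING

As $k$ grows, more fingerprints share each row of the series. In this section we find the exact point at which they can no longer be separated. We state the threshold, prove that lightly loaded classes are exposed, and then prove that crowded classes are hidden.

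### 4.1 The Threshold

Assume $b\le\lambda^\nu$ for a fixed $\nu<1/2$. Put
$$\bar b=\max(b,1),\qquad L=\ln(\lambda/\bar b^2),\qquad\Lambda=\ln(n/\lambda).$$
Both $L$ and $\Lambda$ are $\Theta(\ln n)$. Define
$$k^*=\frac{2\sqrt\pi}{3}\cdot\frac{\lambda L^{3/2}}{\Lambda}.$$

THEOREM 2. *Suppose $b\le\lambda^\nu$ with $\nu<1/2$ fixed, and $k/k^*\to c\in[0,\infty)$. Set $z^*=\sqrt{2\ln c}$ if $c>1$, and $z^*=0$ otherwise.*

*(a) A computationally unbounded adversary can output $2k$ nodes that w.h.p. include all but $o(k)$ of the endpoints $u$ with $|d_u-\lambda|>z^*\sqrt\lambda$.*

*(b) Fix $\gamma>0$. Any adversary that outputs at most $n^{1-\gamma}$ nodes includes, in expectation, only $o(k)$ of the remaining endpoints.*

*Consequently, the largest expected fraction of $S$ that a list of $2k$ nodes can contain tends to $1$ for $c\le1$, and to $\operatorname{erfc}(\sqrt{\ln c})$ for $c>1$.*

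For example, the limiting fraction is about $24\%$ at $c=2$ and about $3\%$ at $c=10$. Noise of scale $\lambda^\nu$, with $0\le\nu<1/2$, multiplies $k^*$ by $(1-2\nu)^{3/2}$.

The formula comes from the following count, which the proofs make precise. Near the threshold, entry $j$ of a central row fluctuates with variance about $\lambda e^{-z_j^2/2}$. It therefore carries about $\frac12(L-z_j^2/2)^+$ nats above the noise. The *capacity* of a row is
$$C=\frac\sigma2\int_{-\infty}^{\infty}\Bigl(L-\frac{z^2}2\Bigr)^+dz=\frac{2\sqrt2}{3}\,\sigma L^{3/2}.\tag{4}$$
Specifying $S_i$ takes about $m_i\Lambda$ nats. When $k\ge\lambda/\ln^3n$, (T3) gives, for central $i$,
$$\frac{m_i\Lambda}{C}=(1+o(1))\,\frac{k}{k^*}\,e^{-z_i^2/2}.\tag{5}$$
The cutoff $z^*$ is where this ratio crosses one.

### 4.2 Light Classes Are Exposed

Put $\tau=\bar b\ln^3n$. Call a set $S'$ *consistent* if $|S'_i|=m_i$ for all $i$ and
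$$\|\widetilde M-M(G_0)-\mathcal A(Y(S'))\|_\infty\le\tau.$$
By (1), (T4) and Lemma 4, the true set $S$ is consistent w.h.p. In that case every consistent $S'$ satisfies
$$\|\mathcal A(Y(S'))-\mathcal A(Y(S))\|_\infty\le2\tau.\tag{6}$$

LEMMA 5. *Let $k\ge\lambda/\ln^3n$. Fix $0<\eta<1$ and an interval $J$ of central degrees. For a set $S'$, write $r_i=|S'_i\setminus S_i|$. With high probability, every consistent $S'$ with $r_i\Lambda\le(1-\eta)C$ for all $i\in J$ has $\sum_{i\in J}r_i=o(k)$.*

PROOF. Call $i\in J$ *active* if it is not the smallest element of $J$ and $r_i\ge\sigma/\ln^5n$. The inactive degrees contribute
$$O\bigl(\lambda\ln\ln n/\ln^5n+k/\sigma+\ln^2n\bigr)=o(k)$$
to the sum. Let $r$ be the contribution of the active degrees, and let $a$ be their number. It suffices to rule out $r\ge\delta k$ for each fixed $\delta>0$.

*Counting candidates.* A *pattern* specifies $S'_i$ for $i\in J$ and for all non-central $i$. It does not specify the other central classes. Write $D_i=S'_i\setminus S_i$, and fix $(r_i)_{i\in J}$.

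By (T3), the non-central part has $n^{o(k)}$ choices. The sets $S'_i\cap S_i$ have at most $2^{2k}$ choices in total. The inactive sets $D_i$ have $n^{o(k)}$ choices. An active $D_i$ has at most
$$(en_i/r_i)^{r_i}\le\exp\bigl(r_i(\Lambda+O(\ln\ln n))\bigr)$$
choices. So the number of patterns is at most
$$\exp\bigl(r\Lambda+o(k\Lambda)\bigr).\tag{7}$$

*Probability for one pattern.* First expose $S$ and the non-central part of $S'$. Then expose the sets $D_i$, for $i\in J$, in increasing order of $i$. At most $4k\le\lambda\ln n$ nodes are exposed. Let
$$T=\{j:\ 1+\ln\ln n\le|z_j|\le\sqrt{2L}\}.$$
For $j\in T$, both $j$ and $j-1$ are non-central.

Consider the moment just before an active $D_i$ is exposed. For $j\in T$, entry $(i,j)$ of $\mathcal A(Y(S'))$ is
$$e(S'_{i-1},V_j)-e(S'_i,V_j)+e(S'_{j-1},V_i)-e(S'_j,V_i).$$
The first, third and fourth terms are already known, as is $\mathcal A(Y(S))$. The only unknown part of the second term is the number of draws from $D_i$ with value $j$. Thus (6) confines this number to a known set of at most $4\tau+1$ integers.

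On the event in Lemma 4(3), the number $h$ of draws from $D_i$ satisfies
$$h\ge\lambda r_i/2-2\lambda\ln^2n\ge\frac{\lambda\sigma}{4\ln^5n}=:h_0.$$
Always $h\le2\lambda m_i<n$. Apply (2) to each possible value of $h$, and use the bound $\mu^{-1/2}$ on Poisson point masses. The conditional probability that $h\ge h_0$ and all these constraints hold is at most
$$n\cdot(1+\theta)^{2\lambda m_i}\,e\sqrt n\,\prod_{j\in T}\min\Bigl(1,\frac{4\tau+1}{\sqrt{h_0q_j}}\Bigr).$$

The factor before the product is $e^{o(C)}$. By (T2), for $j\in T$,
$$\ln\frac{\sqrt{h_0q_j}}{4\tau+1}\ge\frac12\Bigl(L-\frac{z_j^2}{2}\Bigr)-O(\ln\ln n).$$
The sum of the right side over $T$ is $(1-o(1))C$. Indeed, it is a Riemann sum for (4), and the omitted middle columns contribute only $O(\sigma L\ln\ln n)=o(C)$.

Multiply these conditional bounds over the active degrees. The probability that the event in Lemma 4(3) holds and the pattern extends to a set satisfying (6) is at most $\exp(-(1-o(1))aC)$.

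*Union bound.* By hypothesis, $aC\ge r\Lambda/(1-\eta)$. There are at most $n^{|J|}=e^{o(k)}$ vectors $(r_i)$. Combining with (7), the total probability for $r\ge\delta k$ is at most
$$\exp\bigl(-\tfrac12\eta\delta k\Lambda+o(k\Lambda)\bigr)\to0.\qquad\square$$

PROOF OF THEOREM 2(a). For $k\le\lambda/\ln^3n$, use Theorem 1. Otherwise the adversary computes the $m_i$ and outputs any consistent set.

Fix $\delta>0$. The central degrees with $|z_i|\ge z^*+\delta$ form two intervals. By (5), there is a fixed $\eta>0$ such that $r_i\Lambda\le m_i\Lambda\le(1-\eta)C$ on both. By Lemma 5, only $o(k)$ endpoints in these intervals are missed.

There are $O(\delta k)$ endpoints with $z^*<|z_i|<z^*+\delta$, and $o(k)$ non-central endpoints. Since $\delta$ is arbitrary and the adversary does not depend on it, the claim follows. □

### 4.3 Crowded Classes Are Hidden

Bounding the information in a row by its capacity is not enough, because the adversary might still learn a constant fraction of that row's endpoints. To rule this out, we show that a proper subset of the endpoints already uses up the entire capacity.

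For an interval $J$ of central degrees, write $S_J=\bigcup_{i\in J}S_i$. In this subsection we condition only on $d$, $(m_i)$, $B$ and $S\setminus S_J$, all typical. The law of $F$ is invariant under permutations within degree classes. Hence the sets $S_i$, for $i\in J$, are independent uniform $m_i$-subsets of the $V_i$, and they are independent of $G_0$.

We use the following fact twice. An integer array with $n^{O(1)}$ entries and expected $\ell_1$ norm $x$ has entropy
$$O(1+x\ln n).\tag{8}$$
To see this, describe its norm and then list its signed entries with multiplicity.

LEMMA 6. *Let $Y^\circ$ be the multinomial matrix in (3) for $U=S_J$, and put $A=\mathcal A(Y^\circ)$. For every $b\ge0$,*
$$I(S_J;\widetilde M\mid G_0)\le o(k\Lambda)+\sum_{i\le j}I(A_{ij};A_{ij}+Z_{ij}).$$

PROOF. Put $E=(Y(S_J)-Y^\circ,\ Q)$. By (3) and Lemma 3,
$$\mathbb E\|E\|_1=O(k\lambda\theta+k^2\lambda/n)=o(k).$$
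So $H(E)=o(k\Lambda)$ by (8).

Given $G_0$, we can subtract the known terms of (1). What remains is $\Gamma=A+Z+g(E)$, for a fixed linear map $g$. Since $Z$ is independent of everything else,
$$I(S_J;\widetilde M\mid G_0)\le I(S_J,G_0;\Gamma)\le I(Y^\circ,E;\Gamma)\le H(E)+I(Y^\circ;A+Z).$$
The noise entries on and above the diagonal are independent, so the last term is at most the stated sum. □

LEMMA 7. *Let $P$ be a union of independent uniform $a_i$-subsets of the classes $V_i$. Let $\mathcal L$ be a random node set that always satisfies $\sum_ia_i|\mathcal L_i|/n_i\le s$. For every $t>0$,*
$$t\,\mathbb E|P\cap\mathcal L|\le I(P;\mathcal L)+e^ts.$$

PROOF. Let $\widehat P$ be a copy of $P$ independent of $\mathcal L$. Sampling without replacement has exponential moments no larger than sampling with replacement [9, Theorem 4]. So
$$\mathbb E\bigl[e^{t|\widehat P\cap\mathcal L|}\mid\mathcal L\bigr]\le\prod_i\bigl(1+e^t|\mathcal L_i|/n_i\bigr)^{a_i}\le\exp(e^ts).$$
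Now apply the Donsker–Varadhan inequality
$$\mathbb Ef(P,\mathcal L)\le I(P;\mathcal L)+\ln\mathbb Ee^{f(\widehat P,\mathcal L)}$$
with $f(P,\mathcal L)=t|P\cap\mathcal L|$. □

PROOF OF THEOREM 2(b). If $c\le1$, there are only $o(k)$ remaining endpoints in expectation. So let $c>1$. Fix $0<\delta<z^*$, and take $J=\{i:|z_i|\le z^*-\delta\}$. Then $|J|C=\Theta(k\Lambda)$. By (5), there is a fixed $\kappa>0$ with $m_i\Lambda\ge(1+\kappa)C$ for all $i\in J$.

*Total information.* An integer variable $A$ of variance $v$, observed with our noise, satisfies
$$I(A;A+Z)\le\tfrac12\ln(1+v/\bar b^2)+O(1).$$
For $b\ge1$, this follows from the Gaussian upper bound on differential entropy and the entropy of the Laplace law. For $b<1$, use $H(A)\le\frac12\ln(2\pi e(v+1/12))$.

In Lemma 6, the entry $A_{ij}$ vanishes unless one index, say $i$, lies in $J\cup(J+1)$. It is a signed sum of at most four entries of $Y^\circ$. Those from rows $i-1$ and $i$ have variance $O(\lambda^{3/2}\sqrt{\ln n}\,q_j)$. Those from rows $j-1$ and $j$ occur only when $j\in J\cup(J+1)$. In that case $q_i=O(q_j)$, so they obey the same bound.

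By (T2), for all $j\in W$,
$$I(A_{ij};A_{ij}+Z_{ij})\le\tfrac12\bigl(L-z_j^2/2\bigr)^++O(\ln\ln n).$$
Since $|W|=O(\sigma\sqrt{\ln n})$, the sum over $j$ is $(1+o(1))C$. Therefore
$$I(S_J;\widetilde M\mid G_0)\le|J|C+o(k\Lambda).\tag{9}$$

*A subset uses up the capacity.* Fix $0<\eta<1$, and order each $S_i$, for $i\in J$, uniformly at random. Let $P$ contain the first $a=\lfloor\kappa C/\Lambda\rfloor$ nodes of every such class. Let $P'$ contain the last $a'=\lfloor(1-\eta)C/\Lambda\rfloor$. These sets are disjoint.

Given $G_0$, $P$ and $S_J\setminus P'$, the entropy of $P'$ is
$$\sum_{i\in J}\ln\binom{n_i-m_i+a'}{a'}\ge(1-\eta)|J|C-o(k\Lambda).$$
Here we used $n_i=\Theta(n/\sigma)$ and $a'=\Theta(\sigma\sqrt{\ln n})$.

Now suppose that $\widetilde M$ is also given. Choose any consistent set containing $S\setminus P'$, or any set with the correct class sizes if there is none. A consistent choice has $r_i\le a'$ for all $i\in J$. By Lemma 5, it recovers $P'$ with $o(k)$ errors w.h.p., and hence also in expectation. By (8), the remaining entropy of $P'$ is $o(k\Lambda)$. Thus
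$$I(P';\widetilde M\mid G_0,P,S_J\setminus P')\ge(1-\eta)|J|C-o(k\Lambda).\tag{10}$$

*Nothing is left for $P$.* Given $G_0$, the observation depends on the ordering only through $S_J$. The chain rule gives
$$I(S_J;\widetilde M\mid G_0)\ge I(P;\widetilde M\mid G_0)+I(P';\widetilde M\mid G_0,P,S_J\setminus P').$$
By (9) and (10), $I(P;\widetilde M\mid G_0)\le\eta|J|C+o(k\Lambda)$. The set $P$ does not depend on $\eta$, so
$$I(P;\widetilde M\mid G_0)=o(k\Lambda).$$

Let $\mathcal L$ be the adversary's list. Since $P$ is independent of $G_0$, data processing gives $I(P;\mathcal L)=o(k\Lambda)$. We have $a/n_i=O(k/n)$, so Lemma 7 applies with $s=O(kn^{-\gamma})$ and $t=\gamma\ln n$. It gives $\mathbb E|P\cap\mathcal L|=o(k)$.

Given $S$ and $\mathcal L$, each node of $S_i$ belongs to $P$ with probability $a/m_i=\Omega(1)$. Hence $\mathbb E|S_J\cap\mathcal L|=o(k)$.

Only $O(\delta k)$ endpoints have $z^*-\delta<|z_i|\le z^*$, and atypical instances contribute $o(k)$ in expectation. Letting $\delta\to0$ proves (b).

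Finally, the expected fraction of endpoints with $|z_i|>z^*$ tends to $\int_{|z|>z^*}\varphi(z)\,dz$. This equals $1$ for $c\le1$ and $\operatorname{erfc}(\sqrt{\ln c})$ for $c>1$, which proves the last assertion. □

## 5. END-TO-END DISCLOSURE

So far we have asked which users gained a link. We now ask whether the adversary learns who linked to whom, and how much noise hides the endpoints when $k$ is small.

### 5.1 Recovering the Links

THEOREM 3. *(a) Let $b=0$. A polynomial-time adversary recovers $F$ exactly w.h.p. if $k=o(\lambda^{1/4})$. It recovers all but $o(k)$ links w.h.p. if $k=o(\lambda^{1/2})$.*

*(b) Let $k/\sqrt\lambda\to\infty$, with any $b$. Every list of $k$ pairs contains only $o(k)$ links of $F$ in expectation, even if the adversary is told $S$.*

PROOF. Here we do not condition on $F$.

(a) Theorem 1 gives $S$, and then (1) gives $B$. A link is determined by $B$ whenever each of its ends is the only endpoint in its degree class. Two given endpoints have the same degree with probability $O(1/\sigma)$. So the expected number of endpoints that share a class is $O(k^2/\sigma)$. Markov's inequality proves both claims.

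(b) Reveal $G_0$, $S$, $B$ and $Z$, which together determine $\widetilde M$. The conditional law of $F$ is invariant under permutations of each $S_j$. Each endpoint has one partner, so a pair containing a node of $S_j$ is a link with probability at most $1/(m_j-1)$.

Put $t=(k/\sigma)^{1/4}\to\infty$. The listed pairs that meet a class with $m_j\ge t+1$ contribute at most $k/t=o(k)$ links in expectation. The other classes contain $O(t^2\sigma)=o(k)$ endpoints with $|z_j|\le t$. The expected number of endpoints with $|z_j|>t$ is also $o(k)$. □

### 5.2 The Noise That Suffices

THEOREM 4. *Let $b\ge\sqrt\lambda$. For every $1\le k=O(\lambda\sqrt{\ln n})$, any adversary that outputs at most $\sqrt n$ nodes includes only $o(k)$ endpoints in expectation.*

PROOF. Condition as in Section 4.3, with $J$ the set of all central degrees. Shifting a Laplace law of scale $b$ by $y$ gives Kullback–Leibler divergence
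$$|y|/b+e^{-|y|/b}-1\le\frac{y^2}{2b^2}.$$
Comparing with the law centered at $\mathbb EA_{ij}$ therefore gives
$$I(A_{ij};A_{ij}+Z_{ij})\le\frac{\operatorname{Var}A_{ij}}{2b^2}.$$
The matrix $Y^\circ$ has $O(k\lambda)$ trials in total, so these variances sum to $O(k\lambda)$. By Lemma 6,
$$I(S_J;\widetilde M\mid G_0)\le o(k\Lambda)+O(k)=o(k\Lambda).$$

Every central class has at least $n^{3/4}$ nodes. Apply Lemma 7 with $P=S_J$, $s=2kn^{-1/4}$ and $t=\frac14\ln n$. The list contains $o(k)$ nodes of $S_J$ in expectation, and only $o(k)$ endpoints lie outside $S_J$. □

In our model, dK-PA uses $b=(4+o(1))\lambda/\epsilon$. For $k\le\lambda/\ln^3n$, Theorems 1 and 4 therefore place the onset of endpoint identification at $\epsilon\approx\sqrt\lambda$, within a factor $O(\ln^2n)$.

### 5.3 Summary

For the exact series, our results give the following picture.

| Missing links | What the adversary recovers | Method |
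|---|---|---|
| $k\ll\lambda^{1/4}$ | All links | Polynomial time |
| $k\ll\lambda^{1/2}$ | Almost all links | Polynomial time |
| $\lambda^{1/2}\ll k\le\lambda/\ln^3n$ | All endpoints, but almost no links | Polynomial time |
| $\lambda/\ln^3n\le k\le k^*$ | Almost all endpoints | Exhaustive search |
| $k=ck^*$, $c>1$ fixed | A fraction $\operatorname{erfc}(\sqrt{\ln c})$ of the endpoints | Exhaustive search |

The degree histogram alone behaves very differently. It reveals only the numbers $m_i$, so a typical endpoint is hidden among $\Theta(n/\sqrt\lambda)$ nodes even when $k=1$.

## 6. CONCLUSION

We determined how much an adversary must be missing for the dK-2 series to hide the endpoints of random links, in Erdős–Rényi graphs with average degree $n^\alpha$ and $0<\alpha<1/2$. The required number of links is of order $\lambda\sqrt{\ln n}$, a vanishing fraction of the graph. Above the threshold, protection reaches users of ordinary degree first and users of unusual degree last. Noise polynomially smaller than $\sqrt\lambda$ changes only the constant.

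The results are asymptotic, and we have not tested them on measured graphs. The hiding guarantees rely on the missing links being random, so they do not replace differential privacy.

Two questions remain open. Our polynomial-time attack stops a factor $\Theta((\ln n)^{7/2})$ below $k^*$, and we do not know how much of this gap can be closed. We also do not know the corresponding degree cutoff for heavy-tailed graphs.
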